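# Generic Transition Kernels Can Provably Hide Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent analyses of transformers study sequences generated by a directed acyclic graph (DAG) on $T$ nodes, in which every non-root node applies the same transition kernel to its $K$ parents. Attention scores the $O(T^2)$ possible edges, whereas exhaustive search examines about $T^K$ parent sets per node. Noisy parity shows that some kernels defeat edge scores, but this obstruction relies on exact cancellations in the kernel. It is therefore natural to hope that a generic kernel makes every DAG easy to learn.

We show that this hope is false. For every large $K$, there is a nonempty *open* set of positive binary kernels, independent of $T$, such that for each kernel in it, learning the DAG has statistical query complexity $T^{\Omega(K^{1/4})}$. This holds even when the learner observes every node and knows the kernel, the node order, and the parents of all nodes but one. On these DAGs, every kernel-guided mutual information has information gap $T^{-\Omega(K^{1/4})}$. The proof constructs a graph that cancels the perturbation of its own kernel. Its main tool is a coin of adjustable bias that is computed from boundedly many local messages and is independent of any small set of its seeds.

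## I. Introduction

Learning the dependence structure of a sequence is a standard test for theories of attention. Nichani et al. [2] treated graphs with one parent per node. Cheng, Huang, Xiong, Liang and Tan [1] moved to DAGs with $K$ ordered parents and one shared kernel. They train each attention head on a *kernel-guided mutual information* (KG-MI), and bound the training time by a polynomial in $T$ and the inverse of an *information gap* $\Delta$.

Besides positivity, their convergence theorem asks only that the $K$ marginal transition kernels be distinct. This excludes noisy parity, and it holds on an open dense set of kernels. The size of $\Delta$ is left open, which leads to the question of this paper:

> *Is there any generic condition on the shared kernel under which every DAG can be learned in polynomial time, with an exponent independent of $K$?*

Sharing appears to favor a positive answer. The kernel has only $2^K$ parameters, and no node has a table of its own that could be tuned to cancel a correlation. A negative answer must overcome two obstacles.

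(i) **Perturbations reveal parents.** When the parents are independent fair bits, a generic perturbation of parity correlates the child with each of them. The perturbation stays fixed as $T$ grows, so it is easy to detect. *Can the wiring alone cancel all such correlations?*

(ii) **Nothing is hidden.** Cancelling them requires a carefully tuned joint law for the parents. But every node that helps to produce this law is observed, and the learner may condition on it. *Can a law be tuned without any small part of its mechanism revealing the tuning?*

### A. Main contributions

1. **An open set of hard kernels.** We prove an unconditional statistical query lower bound of $T^{\Omega(K^{1/4})}$ for every kernel in an open set (Theorem IV.1). In this model, no dense or full-measure condition on the kernel yields an exponent independent of $K$.

2. **Consequences for attention.** On the hard DAGs, the information gap is $T^{-\Omega(K^{1/4})}$ for every choice of $f$-divergence (Corollary IV.2). On a different open set of kernels, the KL version recovers every DAG with a constant gap (Proposition IV.3). Thus neither behavior is generic.

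3. **A resilient coin of adjustable bias.** We construct one fixed function of finitely many bits, each depending on two independent seeds, whose mean can approximate any number in $[-1,1]$. The mean is unchanged by conditioning on a prescribed number of seeds (Lemma III.1).

### B. Related Works

**Learning Graph Structure with Transformers.** Training dynamics have been analyzed for single-parent graphs [2], for higher-order Markov data [3], [4], and for the present model [1]. Our lower bound concerns the data model, so it does not depend on an architecture.

**Hardness of Graph Learning.** The NP-hardness result of [5] concerns an unknown node order. The statistical query bounds we know of for finding a small parent set or neighborhood come from parity and other correlation-immune tables [6], [7]; see also [8]. Such tables satisfy exact equations and form a null set. We know of no earlier bound with a growing exponent that holds on a fixed open set of tables.

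**Generic and Smoothed Instances.** For a fixed graph, almost all tables are faithful [9], although near-violations can have large volume in Gaussian models [10]. Perturbing the input distribution makes juntas learnable under product laws [11] and sparse Markov random fields [12]. Daniely et al. [13] proved conditional hardness for ReLU networks whose parameters are perturbed by an inverse polynomial amount. Here the perturbation does not shrink with $T$, and the graph is chosen after the kernel.

**Resilient Coins.** Geffner and Halpern [14] used the finiteness of a polynomial's critical values to show that fault-tolerant protocols with bounded communication realize only finitely many biases. Polynomials of bounded degree over $\mathbb F_2$ cannot approximate non-dyadic biases [15]. Lemma III.1 avoids both restrictions by letting each message be an arbitrary function of two seeds. It is inspired by Kupka's polynomial in infinitely many variables with an interval of critical values [16]; see also [17].

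We also borrow randomizing and counting polynomials [18], [19], Chaum's edge masks [20], noisy formulas and amplification [21], [22], and polynomial designs [23].

## II. Problem Formulation

### A. Data Model

**Graph Structure.** The nodes are $[T]$, and the roots are $1,\dots,K$. Every other node $i$ has parents $p(i)^1<\dots<p(i)^K<i$.

**Transition Kernel.** We use binary states and one fixed kernel, so the kernel prior of [1] is a point mass. Write
$$\pi(x)=\mathbb P(S_i=1\mid S_{p(i)}=x),\qquad x\in\{0,1\}^K .$$
The positive kernels form the open cube $(0,1)^{2^K}$. Let $\gamma=\min_x\min\{\pi(x),1-\pi(x)\}$.

The roots have the law $M_\pi$ of $K$ consecutive states of the stationary order-$K$ chain. The marginal transition kernel $\pi^\ell(s'|s)$ is the law of a child given its $\ell$-th parent, when the parents have law $M_\pi$.

### B. Attention Scores and Statistical Queries

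Let $f$ be convex with $f(1)=0$. The KG-MI of [1] is
$$\tilde I_f^\ell(S_i;S_j)=\sum_{s,s'}\mathbb P(S_j=s)\,\pi^\ell(s'|s)\,\frac{f(\varrho_{s,s'})}{\varrho_{s,s'}},\qquad \varrho_{s,s'}=\frac{\mathbb P(S_i=s'\mid S_j=s)}{\mathbb P(S_i=s')}. \tag{1}$$
Head $\ell$ holds softmax weights $\mathrm{attn}^\ell_{j,i}$ over $j<i$. The logits start at zero and follow gradient ascent on
$$\frac1{KT}\sum_{\ell}\sum_{j<i}\tilde I_f^\ell(S_i;S_j)\,\mathrm{attn}^\ell_{j,i}.$$
The information gap $\Delta$ is the smallest difference between the best and second-best score, over all heads and non-root nodes.

**Definition II.1** (Statistical Query [24]). A query is a function $\phi:\{0,1\}^T\to[-1,1]$. An oracle of tolerance $\epsilon$ may return any number within $\epsilon$ of $\mathbb E\,\phi(S_{1:T})$.

The scores (1) can be estimated with $O(T^2)$ queries. More generally, the model covers gradient training of any architecture with bounded per-sequence gradients, when the guarantee must tolerate an error $\epsilon$ in each gradient coordinate. A single query may involve the whole sequence.

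## III. A Graph That Cancels Its Own Kernel

We state the four ingredients here and prove them in Appendices A–C. Bits are added modulo 2, $|x|$ is Hamming weight, and $\chi_\alpha(x)=(-1)^{\sum_{\ell\in\alpha}x_\ell}$.

### A. A Resilient Coin of Adjustable Bias

For $n\ge1$, let
$$\Omega_n=\{1,\dots,n\}\cup\{(a,j):0\le j<a\le n\}\cup\{*\}.$$
Set $\mu(j)=4^{-j}$ and $\mu(a,j)=4^j16^{-a}$. These masses sum to less than $1/3+4/45$, and $*$ receives the rest. All masses are multiples of $16^{-n}$.

**Lemma III.1** (Resilient Coin). *Let $\rho\ge1$ and $b=2\rho+2$. There are $L$ and $\Phi:\{0,1\}^L\to\mathbb Q$, depending only on $\rho$, with the following property. For every $n$ and $\theta\in[-1,1]$, there are $M:\Omega_n^b\to\{0,1\}^L$ and $\theta'$ with $|\theta'-\theta|\le2^{-n}$ such that each coordinate of $M$ depends on at most two arguments and, for $\omega\sim\mu^{\otimes b}$,*
$$\mathbb E[\Phi(M(\omega))\mid\omega_B]=\theta'\qquad\text{for all }B\subset[b],\ |B|\le\rho .$$

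**Why two arguments are needed.** If each bit depended on one seed, the mean would be a fixed polynomial in finitely many message probabilities. Resilience would make $\theta'$ a critical value of this polynomial on a face of its domain. Only finitely many $\theta'$ could then occur, as in [14].

The lemma controls only a mean. The next one turns it into control of a whole distribution. For $\eta:\mathbb F_2^k\to[-1,1]$, define
$$\lambda_\eta(z,t)=2^{-k-1}\big(1+(-1)^t\eta(z)\big),\qquad (z,t)\in\mathbb F_2^k\times\mathbb F_2 .$$

**Lemma III.2** (Local Sampler). *Given $\rho$ and $k$, there are $\eta_0\in(0,1]$ and $k'$ with the following property. Let $U_1,\dots,U_b$ be independent* main seeds, *each consisting of a sample from $\mu$ and $k'$ independent fair bits. For every $n$ and every $\eta$ with $\|\eta\|_\infty\le\eta_0$, there are functions $(z,t)$ of the seeds, and $\eta'$ with $\|\eta'-\eta\|_\infty\le2^{-n}$, such that:*

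1. *Each bit of $z$ is a sum of $b$ terms, one for each seed.*
2. *The bit $t$ is a sum of $b^3$ terms, one for each triple of seeds and depending only on that triple.*
3. *Given any $\rho$ seeds, $(z,t)$ has law $\lambda_{\eta'}$.*

### B. Cancelling an Arbitrary Perturbation

From now on, $K$ is large and $r=\lfloor K^{1/4}/8\rfloor$. We use gates $g:\{0,1\}^K\to\{0,1\}$ that satisfy
$$g(\mathbf 0)=1,\qquad g(e_1)=g(e_2)=g(e_1+e_2)=g(\mathbf 1)=g(\mathbf 1+e_1)=0. \tag{2}$$

**Lemma III.3** (Cancellation). *There is an absolute constant $d$ such that every large $K$ admits a gate $g$ satisfying (2), a number $\epsilon_0>0$, a finite set $\mathcal J$, and subsets $J(1),\dots,J(K)\subset\mathcal J$ of size at most $d$, with the following property. The set $\mathcal J$ indexes independent seeds $U_a$, each a main seed or a fair bit. For every $n$ and every $H:\{0,1\}^K\to[-1,1]$ with $\|H-(2g-1)\|_\infty\le\epsilon_0$, there are bits $x_\ell=x_\ell(U_{J(\ell)})$ such that*
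$$\big|\mathbb E[H(x+\beta)\mid U_B]\big|\le4^r2^{-n}$$
*for all $B\subset\mathcal J$ and $\beta\in\mathbb F_2^K$ with $|B|\le r$ and $|\beta|\le r$.*

The bits $x_\ell$ will be the intended values of the parents. The shift $\beta$ is needed because a learner also sees the noise at any parent it examines.

### C. Computing with the Shared Kernel

**Lemma III.4** (Noisy Trees). *Let $g$ satisfy (2), and let $0<\kappa\le1/4$. There is $\epsilon_1>0$ such that, whenever $\|\pi-g\|_\infty<\epsilon_1$, each value of the roots determines numbers $u_0\in[0,\kappa]$ and $u_1\in[1-\kappa,1]$ with the following property.*

*Let $F$ be a formula of depth $h$, built from binary NOR gates, in the nodes of a DAG. For any integer $D\ge0$, one can append a tree of at most $C_K8^h4^D$ nodes whose outside parents are roots and variables of $F$. Given the old nodes, its output equals $1$ with probability within $\kappa^D$ of $u_F$.*

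## IV. Main Theorems

The proofs for this section are in Appendix D.

### A. Hardness on an Open Set

**Theorem IV.1** (Open Set of Hard Kernels). *There are absolute constants $c>0$ and $K_0$ such that every $K\ge K_0$ has a nonempty open set $\mathcal U_K$ of positive kernels with the following property. For every $\pi\in\mathcal U_K$ and $T\ge T_0(\pi)$, there is a family $\mathcal F$ of DAGs on $[T]$, differing only in $p(T)$, such that:*

1. *For each $\epsilon>0$, there is an oracle of tolerance $\epsilon$ against which every randomized adaptive algorithm with $Q$ queries identifies a uniformly random member of $\mathcal F$ with probability at most*
$$\big(1+2Q/\epsilon^2\big)\,T^{-cK^{1/4}}.$$
*The algorithm may know $\pi$ and $\mathcal F$.*

2. *For every member of $\mathcal F$ and every $Z\subset[T-1]$ with $|Z|\le cK^{1/4}$,*
$$\big|\mathbb P(S_T=1\mid S_Z)-\tfrac12\big|\le T^{-cK^{1/4}}.$$

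**No generic assumption suffices.** Every dense set of kernels, and hence every set of full measure, meets $\mathcal U_K$. On the intersection, constant success probability requires $Q/\epsilon^2=T^{\Omega(K^{1/4})}$.

**Order of quantifiers.** The family $\mathcal F$ depends on $\pi$. This is the relevant order for a guarantee that covers every DAG whenever the kernel meets an assumption. We make no claim about a graph fixed before its kernel is drawn from a continuous prior.

### B. Consequences for Attention

**Corollary IV.2** (Vanishing Information Gap). *Fix any convex $f$ with $f(1)=0$. On every DAG of Theorem IV.1, $\Delta=O(T^{-cK^{1/4}})$. Even with exact scores, every attention weight of node $T$ equals $(1+O(1/T))/(T-1)$ as long as the step size times the number of steps is at most $T^{cK^{1/4}}$.*

The next result shows that the barrier is computational and that it depends on the kernel.

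**Proposition IV.3** (What Remains Possible). *Let $K\ge2$.*

1. *If a positive kernel depends on all $K$ arguments, then every DAG can be recovered with $T^{K+1}$ queries of a tolerance independent of $T$. Hence $O_\pi(\log T)$ sequences suffice.*
2. *There is a nonempty open set of kernels on which, for $f(x)=x\log x$ and every DAG, $\tilde I^\ell_f(S_i;S_j)$ is maximized over $j<i$ at $p(i)^\ell$. The gap is bounded below independently of the DAG and of $T$.*

**Remark 1.** Theorem IV.3 of [1] asserts this maximization for all kernels with distinct marginal transition kernels. Its proof gives each parent–child pair its law in the stationary chain, which is not valid in a general DAG.

For example, use states $\pm1$, conditional mean $0.1x_1+0.45x_2$, and parents $p(3)=(1,2)$ and $p(4)=(1,3)$. The stationary correlations at lags one and two are $0.5$ and $0.325$. Head 1 therefore scores a correlation $v$ by $0.6625\log(1+v)+0.3375\log(1-v)$, which increases on $[0,0.325]$. Node 4 has correlation $0.24625$ with its parent 1 and $0.275$ with the non-parent 2, so the non-parent scores higher. We do not use that theorem.

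## V. Conclusion

A shared kernel need not satisfy any exact equation to hide a graph. For every kernel in an open set, the graph can supply the cancellations itself, although all of its nodes are observed. A guarantee for all DAGs therefore needs more than genericity.

The lower bound is for statistical queries and binary states, and $\mathcal U_K$ is a very small neighborhood of a deterministic gate. The largest exponent attainable on an open set lies between $cK^{1/4}$ and $K+1$. We have not determined it.

## Appendix A. The Resilient Coin

### A. Proof of Lemma III.1

Put $N=\rho+1$. Choose integers $d_a$ with $|d_a|<16^N$ such that $\theta'=\sum_{a=1}^nd_a16^{-Na}$ is within $2^{-n}$ of $\theta$.

**Step 1: a polynomial that is flat at $\mu$.** Let $m$ be a probability vector on $\Omega_n$ near $\mu$, and set $m_0=1$. Fix $a\in[n]$, and define
$$Y=m_{(a,0)},\qquad X=m_a^2,\qquad V_j=m_jm_{(a,j)},\qquad W_j=4m_{j+1}m_{(a,j)}\qquad(0\le j<a).$$
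All of these equal $16^{-a}$ at $m=\mu$. The product $\prod_jV_j/W_j$ telescopes to $1/(4^am_a)$, so for every such $m$,
$$16^{-Na}=X^N\prod_j(V_j/W_j)^{2N}.$$
Write $\xi=X/Y-1$, $v_j=V_j/Y-1$ and $w_j=W_j/Y-1$. The identity becomes
$$16^{-Na}=Y^N(1+\xi)^N\exp\Big(2N\sum_{i\ge1}\frac{(-1)^{i-1}}iP_i\Big),\qquad P_i=\sum_j(v_j^i-w_j^i). \tag{3}$$
Let $F_a(m)$ be $Y^N$ times the degree-$\rho$ Taylor polynomial, in $(\xi,v,w)$, of the remaining factors in (3). These variables are smooth in $m$ and vanish at $\mu$. Hence
$$F_a(m)=16^{-Na}+O(\|m-\mu\|^{\rho+1}). \tag{4}$$

Give $\xi$ weight 1 and $P_i$ weight $i$. The Taylor polynomial is a rational polynomial in $\xi,P_1,\dots,P_\rho$ of weight at most $\rho$, and its coefficients depend only on $\rho$. With $D_i=\sum_j(V_j^i-W_j^i)$, the binomial theorem gives
$$P_i=\sum_{i'=1}^i\binom i{i'}(-1)^{i-i'}D_{i'}/Y^{i'}.$$
The terms with $i'=0$ have cancelled, so no coefficient depends on $a$.

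Thus $F_a$ is a polynomial in $Y,X,D_1,\dots,D_\rho$ whose coefficients depend only on $\rho$. If $Y$ and $X$ have weight 1 and $D_i$ has weight $i$, every monomial has weight $N$. Since $N>\rho$, every monomial contains $Y$.

**Step 2: pairwise tests.** Let $F=\sum_ad_aF_a$. Expanding the $D_i$ writes $F$ as a fixed rational combination of expressions
$$\sum_ad_a\,m_{(a,0)}^{e}\,m_a^{2e'}\prod_s\Big(\sum_{j<a}\big(m_{j+\iota_s}m_{(a,j)}\big)^{i_s}\Big), \tag{5}$$
where $\iota_s\in\{0,1\}$, $e\ge1$, $i_s\ge1$ and $e+e'+\sum_si_s=N$.

Define the *digit* of an atom to be $d_a$ at $(a,0)$ and zero elsewhere. For $\omega\sim m^{\otimes b}$, expression (5) is the expectation of the digit of $\omega_1$ times the indicator of the following conditions, imposed on disjoint groups of seeds:

- $e$ seeds, including $\omega_1$, equal the same atom $(a,0)$.
- $2e'$ seeds equal $a$.
- For each $s$, a group of $i_s$ seeds equal one atom $(a,j_s)$ with this same $a$. Another $i_s$ seeds equal $j_s+\iota_s$, with no condition if that number is $0$.

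At most $2N=b$ seeds are used. Each condition is a conjunction of relations between two seeds, taken from a list of fixed length.

Let $M$ record these relations for all ordered pairs of seeds, together with the digit of each seed. Then $L$ depends only on $\rho$. Take the fixed combination above and average it over all permutations of the seeds. This gives a function $\Phi$, depending only on $\rho$, such that $\Psi=\Phi\circ M$ is symmetric and $F(m)=\mathbb E_{m^{\otimes b}}\Psi$.

**Step 3: flatness gives resilience.** Write $\Psi[\cdot,\dots,\cdot]$ for the integral of $\Psi$ against a product of signed measures. If $h$ has total mass zero, (4) gives $F(\mu+sh)=\theta'+O(s^{\rho+1})$. Comparing coefficients of $s^i$ yields
$$\Psi[\underbrace{h,\dots,h}_{i},\mu,\dots,\mu]=0\qquad(1\le i\le\rho).$$
By polarization, the same holds for $i$ different measures of mass zero. To condition on $\omega_B$, substitute $\delta_{\omega_a}=\mu+(\delta_{\omega_a}-\mu)$ for each $a\in B$ and expand. Only $\Psi[\mu,\dots,\mu]=\theta'$ survives. ∎

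### B. Proof of Lemma III.2

Choose a positive integer $\Lambda$ such that $\Lambda\Phi$ is integer-valued. Fix a Boolean circuit whose inputs are $z\in\mathbb F_2^k$, a list $M'=(M'^{\,z})_{z\in\mathbb F_2^k}$ of $L$-bit strings, and a nonnegative integer $u$ with sufficiently many bits. The circuit accepts if $u<\Lambda|\Phi(M'^{\,z})|$. It also outputs the bit $s=\mathbb 1[\Phi(M'^{\,z})<0]$.

Let $w\in\mathbb F_2^{k''}$ list $M'$, $u$ and the values of all gates, including $s$. Given a list $M$, consider the equations $c_i=0$ over $\mathbb F_2$ stating that $M'=M$, that each gate is correct, and that the circuit accepts. They have degree at most two in $(z,w)$. For given $(M,z)$, they have exactly $\Lambda|\Phi(M^z)|$ solutions $w$.

Introduce one bit $R_i$ per equation, and put
$$t=s+\sum_iR_ic_i .$$
Averaging $(-1)^t$ over uniform $R$ removes every $w$ that is not a solution. Therefore, for uniform $(w,R)$,
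$$\mathbb E_{w,R}(-1)^t=\eta_0\,\Phi(M^z),\qquad \eta_0=\Lambda2^{-k''}. \tag{6}$$
The number $\eta_0$ depends only on $\rho$ and $k$, and it is at most 1 if $u$ has enough bits.

Given $n$ and $\eta$, let $M^z(\omega)$ and $\theta'_z$ come from Lemma III.1 with $\theta=\eta(z)/\eta_0$. Let $(z,w,R)$ be the sum of the $b$ strings of fair bits in the seeds. This gives the first claim.

Every monomial of $t$ either has degree at most three in $(z,w,R)$, or is the product of some $R_i$ and one bit of $M$. After expanding the sums, each term depends on at most three seeds. Grouping the terms gives the second claim.

Finally, condition on $\rho<b$ seeds. Then $(z,w,R)$ is uniform and independent of $\omega$. By (6) and Lemma III.1, the conditional mean of $(-1)^t$ given $z$ is $\eta'(z):=\eta_0\theta'_z$. ∎

## Appendix B. Cancellation: Proof of Lemma III.3

We use one standard fact. There is an absolute constant $d_0$ such that, for every $m$, some loopless multigraph on $m$ vertices has maximum degree at most $d_0$ and the following property: every set $A$ of at most $m/2$ vertices has at least $|A|$ outgoing edges. Such graphs are obtained by duplicating the edges of bounded-degree expanders [25].

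**Step 1: blocks.** Set $\rho=6r$, $b=12r+2$ and $k=\lceil3r\log_2(K+1)\rceil$. Divide $[K]$ into $(2r+1)(k+1)$ *short* blocks of size $b$ and $2r+1$ *long* blocks of size $b^3$. This takes $(3456+o(1))r^4\le K$ positions. Add the unused positions to one long block.

Let $y(x)$ be the vector of block parities of $x$. Let $\mathrm{Enc}(z,t)$ repeat each bit of $(1,z,t)$ exactly $2r+1$ times, with $t$ placed on the long blocks. This code has minimum distance $2r+1$.

If $0<|\alpha|<b$, then $\chi_\alpha$ has mean zero on each fiber of $y$. Indeed, some block has one position in $\alpha$ and another outside it. Flipping both preserves $y$ and negates $\chi_\alpha$.

**Step 2: the gate.** Let $\mathcal I$ consist of the pairs $(\alpha,\sigma)$ in which $\alpha\subset[K]$ has size at most $2r$, and $\sigma$ is a block-parity vector of weight at most $r$. Since $|\mathcal I|\le(K+1)^{3r}\le2^k$, we may give these pairs distinct addresses $z_{\alpha,\sigma}\in\mathbb F_2^k$. Fix a set $\alpha_*\subset[K]$ of size $2r+1$. Define $G=2g-1$ as follows:

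- If $y(x)=\mathrm{Enc}(z_{\alpha,\sigma},t)+\sigma$ for some $(\alpha,\sigma)\in\mathcal I$ and $t$, put $G(x)=(-1)^t\chi_\alpha(x)$.
- At every other $x$ with $y(x)$ within distance $r$ of the code, put $G(x)=\chi_{\alpha_*}(x)$.
- At the remaining inputs, put $G(\mathbf 0)=1$ and $G(x)=-1$ otherwise.

Unique decoding makes this well defined. Words within distance $r$ of the code have weight at least $r+1\ge3$. At most one block has odd size, so the six inputs in (2) have $|y(x)|\le2$. Hence (2) holds.

**Step 3: choosing the bias.** For any function $H$, let $H_\alpha(y)$ be the mean of $H\chi_\alpha$ on the fiber over $y$. For $(\alpha,\sigma)\in\mathcal I$, define
$$\Gamma_{\alpha,\sigma}(H,\eta)=\sum_{z,t}\lambda_\eta(z,t)\,H_\alpha\big(\mathrm{Enc}(z,t)+\sigma\big).$$
Since $4r+1<b$, Step 1 gives
$$G_\alpha\big(\mathrm{Enc}(z,t)+\sigma\big)=(-1)^t\,\mathbb 1[z=z_{\alpha,\sigma}].$$
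Consequently,
$$\Gamma_{\alpha,\sigma}(H,\eta)=2^{-k}\eta(z_{\alpha,\sigma})+\Gamma_{\alpha,\sigma}(H-G,\eta). \tag{7}$$

Take $\eta_0$ from Lemma III.2, and set $\epsilon_0=2^{-k}\eta_0$. Let $\eta$ vanish outside the addresses, and view it as a point of $[-\eta_0,\eta_0]^{\mathcal I}$. If $\|H-G\|_\infty\le\epsilon_0$, the continuous map $\eta\mapsto-2^k\Gamma(H-G,\eta)$ sends this cube into itself. By Brouwer's theorem it has a fixed point, at which (7) vanishes for all $(\alpha,\sigma)$.

Apply Lemma III.2 to this $\eta$. Since $|H|\le1$, the resulting $\eta'$ satisfies
$$|\Gamma_{\alpha,\sigma}(H,\eta')|\le2^{-n}\qquad\text{for all }(\alpha,\sigma)\in\mathcal I. \tag{8}$$

**Step 4: the bits $x_\ell$.** Each coordinate of $\mathrm{Enc}(z,t)$ is a constant or a sum of the terms in Lemma III.2. Assign the constant or the terms to the positions of the corresponding block, one per position, and assign zero to spare positions.

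Put an expander on each block, and give each edge an independent fair bit, its *mask*. Let $x_\ell$ be the term at $\ell$ plus the masks of the edges at $\ell$. The masks cancel within each block, so $y(x)=\mathrm{Enc}(z,t)$.

Let $\mathcal J$ index the main seeds and the masks. Each $x_\ell$ reads a set $J(\ell)$ of at most $d=d_0+3$ seeds, and this set does not depend on $H$ or $n$.

**Step 5: conditioning.** Let $B$ contain $r_1$ main seeds and $r_2$ masks, with $r_1+r_2\le r$. Delete the $r_2$ corresponding edges. Call a component *small* if it has at most half the vertices of its block, and let $A$ be the union of the small components.

Each deleted edge leaves at most two components, so expansion gives $|A|\le2r_2\le2r<b$. Each block therefore has exactly one large component. At most $r_1+6r_2\le\rho$ main seeds lie in $B$ or are read by positions of $A$.

Condition on those main seeds, and on all masks except those on surviving edges of large components. This refines the conditioning on $U_B$ and fixes $x_A$. By Lemma III.2, $(z,t)$ still has law $\lambda_{\eta'}$.

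The remaining masks add a uniform even-weight vector to each large component, because that component is connected. Given $(z,t)$, the vector $x$ is thus uniform subject to its value on $A$ and to $y(x)=\mathrm{Enc}(z,t)$. Its density at $x'$, relative to the uniform law on this fiber, is
$$2^{|A|}\,\mathbb 1[x'_A=x_A]=\sum_{\alpha\subset A}\chi_\alpha(x_A)\chi_\alpha(x').$$
The conditional mean of $H(x+\beta)$ is therefore
$$\sum_{\alpha\subset A}\chi_\alpha(x_A)\,\chi_\alpha(\beta)\,\Gamma_{\alpha,\,y(\beta)}(H,\eta').$$
Since $|y(\beta)|\le r$, the bound (8) applies to each of its at most $4^r$ terms. Averaging back to the conditioning on $U_B$ completes the proof. ∎

## Appendix C. Noisy Trees: Proof of Lemma III.4

First suppose that $\pi=g$, and let $s$ be the value of the roots. A child of the roots has value $v=g(s)$. By (2), a node fed with $K$ copies of $v$ has value $1-v$. A node fed with $(v,1-v,\dots,1-v)$ has value $0$. Thus one fixed tree produces $0$ for every $s$. With such zeros, $g(x,0,\dots,0)$ is NOT and $g(x,x',0,\dots,0)$ is NOR.

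We use a fresh subtree for every argument and number the new nodes in post-order. An old variable is read through two NOT gates, so it occurs only as a first argument, ahead of fresh nodes. Each node then has distinct parents in the required order. Given the old nodes, disjoint subtrees are independent.

Now let $\pi$ be near $g$. On independent inputs with means $u$ and $u'$, the NOR tree has mean $\nu(u,u')$. Here $\nu$ is a polynomial whose coefficients tend to those of $(1-u)(1-u')$ as $\pi\to g$, for each of the finitely many $s$. Hence
$$\varphi(u):=\nu\big(\nu(u,u),\nu(u,u)\big)\ \longrightarrow\ \big(1-(1-u)^2\big)^2\qquad\text{in }C^1[0,1].$$
The limit fixes $0$ and $1$, and its derivative is at most $8\min\{u,1-u\}$ in absolute value.

Put $\vartheta=\kappa/48$. For $v\in\{0,1\}$, let $I_v$ be the part of $[0,1]$ within $3\vartheta$ of $v$. For small enough $\epsilon_1$, the following hold for all $s$:

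- Reading an old variable errs with probability at most $\vartheta$.
- A NOR whose inputs each err with probability at most $\vartheta$ errs with probability at most $3\vartheta$.
- On $I_v$, we have $|\varphi'|\le\kappa$ and $|\varphi-v|\le\vartheta$.

In particular, $\varphi$ has a unique fixed point $u_v$ in $I_v$.

Follow each NOR of $F$ by the tree for $\varphi$, applied to four independent copies. By induction, the error stays at most $\vartheta$. Applying $\varphi$ another $D$ times brings the output mean within $\kappa^D$ of $u_F$. There are at most $3h+2D$ layers of binary NOR trees, which gives the size bound. ∎

## Appendix D. Proofs of Results in Section IV

### A. Proof of Theorem IV.1

**Step 1: the open set.** Take $g$, $\epsilon_0$, $\mathcal J$ and $J(\ell)$ from Lemma III.3. Put $\kappa=\min\{4^{-r-2},\epsilon_0/(4K)\}$, and take $\epsilon_1$ from Lemma III.4. Define
$$\mathcal U_K=\big\{\pi\in(0,1)^{2^K}:\ \|\pi-g\|_\infty<\min\{\epsilon_1,\epsilon_0/4\}\big\}.$$
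Fix $\pi\in\mathcal U_K$. Implicit constants below may depend on $K$ and $\pi$.

Let $P:[0,1]^K\to[-1,1]$ be the multilinear extension of $2\pi-1$. It is 2-Lipschitz in each coordinate. For each root value $s$, with its numbers $u_0,u_1$, put
$$H_s(x)=P(u_{x_1},\dots,u_{x_K}).$$
Then $\|H_s-(2g-1)\|_\infty\le2K\kappa+2\|\pi-g\|_\infty\le\epsilon_0$.

Choose a prime $q$ between $\frac12T^{1/(d+3)}$ and $T^{1/(d+3)}$. Set $n=\lceil\log^2q\rceil$ and $D=\lceil\log_4q\rceil$. Let $x_\ell$ be the functions that Lemma III.3 gives for $H_s$ and $n$. They now depend on the roots as well as on the seeds.

**Step 2: the first $T-1$ nodes.** For each $a\in\mathcal J$ and each label in $\mathbb F_q$, create a *bank* of $O(n^2)$ children of the roots. Given the roots, the parities of disjoint groups of $n$ bank nodes are independent, and each is within $(1-2\gamma)^n$ of fair.

Use $O(n)$ such parities to define a copy of $U_a$. A sample from $\mu$ is read from a $4n$-bit integer by assigning an interval to each atom. Given the roots, the copy is within $O(n(1-2\gamma)^n)$ of the exact law in total variation.

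Next create the *candidates*. For each $\ell\in[K]$, there is one candidate for every choice of a private label in $\mathbb F_q$ and of one bank for each $a\in J(\ell)$. The candidate *reads* those banks. It is a fresh tree from Lemma III.4, with parameter $D$, that computes $x_\ell$. Place all candidates for $\ell$ before those for $\ell+1$.

The function $x_\ell$ depends on at most three atoms of $\Omega_n$ and on $O(1)$ further bits, so it is an OR of $O(n^6)$ cases. Parities and interval tests have formulas of depth $O(\log n)$. Each candidate thus has $q\,n^{O(1)}$ nodes. There are at most $Kq^{d+1}$ candidates, so for large $T$ the total is below $q^{d+3}\le T$. Add children of the roots until there are $T-1$ nodes.

**Step 3: the family.** Identify $\mathcal J\sqcup[K]$ with a subset of $\mathbb F_q$. Let $\Theta$ consist of the evaluation vectors of the polynomials of degree at most $r$. Then $|\Theta|=q^{r+1}$, and two members agree in at most $r$ coordinates.

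For $\theta\in\Theta$, the $\ell$-th parent of node $T$ is the output of the candidate for $\ell$ with private label $\theta_\ell$ and banks $(a,\theta_a)$, $a\in J(\ell)$. Call this candidate *selected*. Since $r<K$, distinct $\theta$ give distinct DAGs, and these form $\mathcal F$. Write $h_\theta=2\pi(S_{p(T)})-1$, a function of the first $T-1$ nodes.

**Step 4: the main estimate.** Fix $\theta$. Let $B\subset\mathcal J$ and $A\subset[K]$ have size at most $r$, with $J(\ell)\subset B$ for all $\ell\in A$. Obtain $\mathcal W$ from $[T-1]$ by removing:

- the banks $(a,\theta_a)$ with $a\notin B$;
- all candidates that read one of these banks;
- the selected candidates with $\ell\notin A$.

The set $\mathcal W$ contains all ancestors of its members. We claim that, for large $T$,
$$\big|\mathbb E[h_\theta\mid S_{\mathcal W}]\big|\le q^{-r-1}. \tag{9}$$

Condition first on $S_{\mathcal W}$ and on the removed banks. The parents with $\ell\notin A$ are independent, and their means are within $\kappa^D\le q^{-r-2}$ of $u_{x_\ell}$. Up to an error $2Kq^{-r-2}$, the mean of $h_\theta$ is therefore
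$$P\big((S_{p(T)^\ell})_{\ell\in A},\,(u_{x_\ell})_{\ell\notin A}\big). \tag{10}$$

Since $u_0\le1/4$ and $u_1\ge3/4$, each of $0$ and $1$ is an affine combination of $u_0$ and $u_1$ whose absolute coefficients sum to at most 2. By multilinearity, (10) equals
$$\sum_{\operatorname{supp}\beta\subset A}c_\beta H_s(x+\beta),\qquad\sum_\beta|c_\beta|\le2^r .$$
The $c_\beta$ are determined by $S_{\mathcal W}$, because $s$, $x_A$ and the parents indexed by $A$ are.

Now average over the removed banks. Given the roots, they are independent of $S_{\mathcal W}$. Replace their seeds by exact seeds and apply Lemma III.3. This bounds the left side of (9) by
$$2Kq^{-r-2}+O\big(n(1-2\gamma)^n\big)+8^r2^{-n}.$$
Since $n\ge\log^2q$, this is at most $q^{-r-1}$ for large $T$.

**Step 5: small conditioning sets.** Let $|Z|\le r/d$. Let $B$ consist of those $a$ for which $Z$ meets the bank $(a,\theta_a)$ or a candidate that reads it. Let $A$ consist of those $\ell$ for which $Z$ meets the selected candidate. These sets satisfy the conditions of Step 4, and $Z\subset\mathcal W$. Thus (9) gives
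$$\big|\mathbb P(S_T=1\mid S_Z)-\tfrac12\big|\le q^{-r-1}. \tag{11}$$

**Step 6: statistical queries.** For $\theta'\ne\theta$, let $B=\{a\in\mathcal J:\theta_a=\theta'_a\}$. Let $A$ be the set of $\ell$ for which both select the same candidate. These sets satisfy the conditions of Step 4, and every candidate selected by $\theta'$ lies in $\mathcal W$. Hence
$$|\mathbb E\,h_\theta h_{\theta'}|\le q^{-r-1}=1/|\Theta|.$$
The Gram matrix of the $h_\theta$ therefore has operator norm at most 2.

We finish with the standard argument of [6]. Let $\mathbb E_0$ refer to the law in which $S_T$ is an independent fair bit. For a query $\phi$, put $\psi=\frac12(\phi(\cdot,1)-\phi(\cdot,0))$. Then
$$\mathbb E_\theta\phi-\mathbb E_0\phi=\mathbb E\,h_\theta\psi,\qquad\sum_\theta(\mathbb E\,h_\theta\psi)^2\le2\,\mathbb E\psi^2\le2 .$$
So $\mathbb E_0\phi$ is a valid answer for all but at most $2/\epsilon^2$ values of $\theta$. Let the oracle return it whenever it is valid, and the exact mean otherwise.

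Fix the algorithm's random choices, and consider the run in which every answer is $\mathbb E_0\phi$. All but at most $2Q/\epsilon^2$ values of $\theta$ produce this run, and its output is correct for at most one of them. The success probability is thus at most $(1+2Q/\epsilon^2)q^{-r-1}$.

For large $T$, we have $q^{r+1}\ge T^{r/(d+3)}$. Together with (11), this proves both claims with $c=1/(16(d+3))$. ∎

### B. Proof of Corollary IV.2

Let $\delta=T^{-cK^{1/4}}$. For $i=T$, Theorem IV.1(2) with $|Z|\le1$ gives $\varrho_{s,s'}=1+O(\delta)$ in (1). A convex function is Lipschitz near 1, so every score of node $T$ is $O(\delta)$. Hence $\Delta=O(\delta)$.

The derivative of the objective in any logit of node $T$ is at most $2/(KT)$ times the largest absolute score. Over the stated period, these logits therefore stay $O(1/T)$. ∎

### C. Proof of Proposition IV.3

**Part (1).** For each non-root $i$ and each $K$-subset $Z\subset[i-1]$, query $(S_i-\pi(S_Z))^2$. Its mean exceeds that for $Z=p(i)$ by $\mathbb E(\pi(S_Z)-\pi(S_{p(i)}))^2$.

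Choose $\varsigma>0$ such that each argument of $\pi$ changes its value by at least $\varsigma$ at some input. If $Z\ne p(i)$, take $j\in p(i)\setminus Z$. There are two assignments to $Z\cup p(i)$, differing only at $j$, on which $\pi(S_{p(i)})$ differs by at least $\varsigma$ while $\pi(S_Z)$ is unchanged.

Each node takes each value with probability at least $\gamma$ given its predecessors, so each assignment has probability at least $\gamma^{2K}$. The excess is thus at least $\gamma^{2K}\varsigma^2/4$. Minimizing the answers recovers $p(i)$ at constant tolerance. Hoeffding's inequality and a union bound give the sample bound.

**Part (2).** Use states $\pm1$. For small $\zeta>0$, consider the open set of kernels whose conditional mean differs from $\sum_\ell\ell\zeta x_\ell$ by less than $\zeta^2$ at every $x$. Implicit constants now depend only on $K$.

Every node, including each root, has conditional mean $O(\zeta)$ given its predecessors. So all means, and all products $\mathbb E\,S_jS_{j'}$ with $j\ne j'$, are $O(\zeta)$. Substituting these bounds into the kernel, both in the DAG and in the stationary chain, gives three estimates:

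- All means are $O(\zeta^2)$.
- The mean of $\pi^\ell(\cdot|s)$ is $\ell\zeta s+O(\zeta^2)$.
- For a non-root $i$ and $j<i$, the covariance $v$ of $S_i$ and $S_j$ is $\ell'\zeta+O(\zeta^2)$ if $j=p(i)^{\ell'}$. It is $O(\zeta^2)$ if $j$ is not a parent.

It follows that $\log\varrho_{s,s'}=vss'-v^2/2+O(\zeta^3)$. By (1),
$$\tilde I^\ell_f(S_i;S_j)=\tfrac12(\ell\zeta)^2-\tfrac12(v-\ell\zeta)^2+O(\zeta^3).$$
For small $\zeta$, the node $p(i)^\ell$ beats every other $j$ by at least $\zeta^2/4$. ∎
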